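# How Often Are Agents without Recall Wrong? A Curie–Weiss Law for the Worst Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—Bayesian agents without recall who exchange binary actions follow a weighted majority rule, and they can lock into a false consensus. We ask how often they are wrong when there is no lock-in, so that their actions have a unique stationary distribution. For symmetric signals we find the exact worst case over all networks. Suppose that every agent values a unanimous neighborhood at log-odds $D$ or more. Then the long-run error of every agent is at most $(1-x)/2$, where $x$ is the largest root of the Curie–Weiss equation $x=\tanh(Dx/2)$, and no smaller bound holds. The guarantee therefore has a phase transition at $D=2$ and decays as $e^{-D}$. For a broad class of identical agents, the exact worst case is the error rate of those private signals that are strong enough to overturn unanimity. We also show that no agent, at any time and in any network, is less accurate than the least informative single signal.

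## I. INTRODUCTION & BACKGROUND

People who consult their friends seldom know where the friends' opinions came from. Ten concurring recommendations may reflect ten experiences, or one experience repeated ten times. Counting them as independent gives consensus more weight than it seems to deserve, and it is natural to expect that a badly arranged network can exploit this mistake.

Rahimian and Jadbabaie [1] formalize such behavior in the *Bayesian without Recall* (BWR) model. Each agent receives a fresh signal at every epoch and reads her neighbors' latest actions as though each were based on one private signal. With two states and two actions, the result is a weighted majority rule with a random threshold, which they call an Ising network. They characterize its absorbing profiles and observe that the agents may be absorbed at a false consensus. For other recurrent classes, they describe the long run by a stationary distribution, without estimating the probability that it gives to the truth.

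Much of the related literature explains how naive inference fails. Agents who ignore redundancy can become confidently wrong [2], and so can agents whose log-linear updates overweight their neighbors [3]. With continuous actions, the accuracy of naive agents can be computed from path counts in a sequential network [4]. With binary actions and a single initial signal, BWR-type updating guarantees learning on all connected networks only in highly asymmetric environments [5], although suitably randomized rules do better in large networks [6].

For nonlinear binary dynamics, estimates of accuracy usually rely on a special topology, such as a regular tree [7], or a highly symmetric graph or an expander [8]. A recent study of stationary accuracy in voter dynamics is exact on complete graphs and uses approximation or simulation elsewhere [9]. The closest result we know that holds on every network goes back to Moore and Shannon [10] and is applied to majority dynamics by Mossel, Neeman and Tamuz [8, Section 5]. It says that an increasing odd function of i.i.d. bits, each biased toward the truth, is at least as accurate as one bit. This does not cover signals of varying strength, and it does not improve as agents acquire more neighbors.

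*A. Motivation & Contributions*

The BWR model attaches a number $D_i$ to each agent: the log-odds that she assigns to a state when all her neighbors choose it. In [1, Corollary 1], this number decides whether consensus is absorbing. It is a subjective quantity, computed under a false assumption of independence. We ask whether it nevertheless implies anything about how often the agents are right.

With symmetric signals and no lock-in, it does. The smallest $D_i$ gives a guarantee that holds whatever the size, clustering or centralization of the network, and we determine the best such guarantee (Theorem 2). For identical agents we obtain a sharper answer (Theorem 3). It implies that, on regular networks, a unanimous neighborhood is in the long run at least as reliable as the naive observer believes. We also extend the single-bit bound to heterogeneous signals of varying strength (Theorem 1). To our knowledge, these are the first accuracy guarantees for the binary BWR model with general symmetric signals that are uniform over networks.

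Our main tool is a comparison in which an agent who would have followed a weak private signal copies a random neighbor instead. We combine it with several classical ideas: monotone coupling, an inequality from reliability theory [11, Theorem 2.38], von Neumann's multiplexing of unreliable components [12], and the majority interpolation of Baker and Pixley [13]. The decisive role of rare, strong signals recalls the finite-memory tests of Hellman and Cover [14], although there the update rule is designed and here it is given.

*B. Brief Overview & Organization of Paper*

Section II describes the model. Section III treats agents with arbitrary symmetric signals. Section IV treats identical agents and shows that neither symmetry nor the absence of lock-in can be dropped. Section V concludes, and Appendices A to E contain the proofs.

## II. THE BWR MODEL WITH BINARY ACTIONS

*A. Signals and Environment*

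Agents $i\in[n]$ interact over a digraph. Agent $i$ observes a nonempty set $\mathcal N(i)$ of agents, whose cardinality is her *degree*. The state is $\theta\in\{\pm1\}$, and priors are uniform.

At each time $t\ge0$, agent $i$ receives a private signal with finite log-likelihood ratio $\lambda_{i,t}$ in favor of $+1$. Given $\theta$, signals are independent across agents and i.i.d. over time. Signal spaces may be finite, as in [1], or infinite. We assume that $\mathbb P\{\lambda_{i,t}\neq0\}>0$.

Except in Proposition 2, signals are *symmetric*: the law of $\theta\lambda_{i,t}$ is the same in both states. Let $M_{i,t}=|\lambda_{i,t}|$ be the *strength* of the signal and $\sigma_{i,t}$ its sign, chosen by a fair coin if $\lambda_{i,t}=0$. Symmetry and the definition of a likelihood ratio give

$$\mathbb E\{\theta\sigma_{i,t}\mid M_{i,t}\}=\tanh(M_{i,t}/2).\tag{1}$$

The accuracy of one signal is $p_i=\mathbb P\{\sigma_{i,t}=\theta\}\in(1/2,1)$.

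*B. Memoryless Action Updates*

For symmetric signals, the constants in [1, Lemma 1] reduce to zero biases and the weights $w_j=\log(p_j/(1-p_j))$. For a profile $a\in\{\pm1\}^n$, put

$$h_i(a)=\sum_{j\in\mathcal N(i)}w_ja_j,\qquad D_i=\sum_{j\in\mathcal N(i)}w_j.$$

The agents start from $a_{i,0}=\sigma_{i,0}$ and then play the sign of $h_i(a_{t-1})+\lambda_{i,t}$. Equivalently,

$$a_{i,t}=\Psi_{M_{i,t}}\big(h_i(a_{t-1}),\sigma_{i,t}\big),\qquad 
\Psi_m(h,z)=\begin{cases}\operatorname{sign}(h),&|h|>m,\\ z,&|h|\le m.\end{cases}\tag{2}$$

To preserve symmetry, we resolve ties in favor of the private signal, whereas [1] resolves them in favor of $+1$. The function $\Psi_m$ is nondecreasing in both arguments, and it is odd: $\Psi_m(-h,-z)=-\Psi_m(h,z)$.

Call the network *ergodic* if the Markov chain $(a_t)$ has exactly one recurrent class. It then has a unique stationary distribution $\pi$, which gives the almost sure long-run frequencies from any initial profile. We call $\pi\{a_i\ne\theta\}$ the *long-run error* of agent $i$.

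A sufficient condition for ergodicity is that $\mathbb P\{M_{i,t}\ge D_i\}>0$ for all $i$, since the correct consensus can then be reached in one step. In particular, every network with unbounded signals is ergodic.

## III. GUARANTEES ON ARBITRARY NETWORKS

*A. Accuracy at Every Epoch*

Our first bound does not require ergodicity.

**Theorem 1** (No Worse than One Signal). *In every network, for all $i$ and $t$,*

$$\mathbb P\{a_{i,t}=\theta\}\ge\min_jp_j.$$

*In particular, the probability of converging to the false consensus is at most $1-\min_jp_j$.*

Conditioning on the signal strengths and applying the single-bit bound would give only the accuracy of the weakest *realized* signal, which may be close to $1/2$. The proof in Appendix A shows that a signal's share of the final decision grows with its strength.

*B. Long-Run Accuracy and the Curie–Weiss Equation*

For $D>0$, let $x^*(D)$ be the largest solution of

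$$x=\tanh(Dx/2).\tag{3}$$

This is the spontaneous magnetization of the Curie–Weiss model at inverse temperature $D/2$. It is zero for $D\le2$ and positive for $D>2$.

**Theorem 2** (The Exact Worst Case). *Fix $D>0$ and write $x^*=x^*(D)$.*

*(i) In every ergodic network with $\min_iD_i\ge D$, every nonempty set $\mathcal S$ of agents satisfies*

$$\pi\{a_i=\theta\ \ \forall i\in\mathcal S\}\ \ge\ e^{Dx^*}\,\pi\{a_i=-\theta\ \ \forall i\in\mathcal S\}.$$

*In particular, every agent has long-run error at most $1/(1+e^{Dx^*})=(1-x^*)/2$.*

*(ii) For every $\varepsilon>0$, there is a strongly connected ergodic network with binary signals and $\min_iD_i=D$ in which the long-run error, averaged over all agents, exceeds $(1-x^*)/2-\varepsilon$.*

**Proof outline:** Call a signal weak if its strength $m$ is below $Dx^*$. An agent follows a weak signal only when $|h_i|\le m$. In that situation a neighbor sampled in proportion to her weight has bias at most $m/D$ toward the truth, whereas the signal has bias $\tanh(m/2)$. By (3), the signal is at least as good. Replacing weak signals by sampled neighbors can therefore only hurt. After this replacement, only strong signals enter the system, and an increasing odd function of strong signals is at least as accurate as the weakest of them. For (ii), we build a layered network that carries out the iteration $x\mapsto\tanh(Dx/2)$. Appendices B and C give the details. □

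**Remark 1** (A phase transition). *For $D\le2$, some ergodic societies do almost no better than guessing. For $D=3$, $4$ and $6$, the worst long-run errors are approximately $0.071$, $0.021$ and $0.0025$, and the worst error is asymptotic to $e^{-D}$ as $D\to\infty$. In the ferromagnetic Ising model, mean-field theory bounds the magnetization from above [15]. In the Ising networks of [1], it bounds the magnetization from below.*

## IV. IDENTICAL AGENTS

Now let all agents have the same signal structure, and drop the subscripts from $\lambda,M,\sigma,p$ and $w$. An ergodic network with minimum degree at least $d$ can exist only if $\mathbb P\{M\ge dw\}>0$, since otherwise both consensus profiles are absorbing. When this probability is positive, define

$$q(d)=\mathbb P\{\sigma\ne\theta\mid M\ge dw\}\le\frac1{1+e^{dw}}.\tag{4}$$

This is the error rate of the signals that can overturn $d$ unanimous neighbors.

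*A. The Signals that Overturn Unanimity*

**Theorem 3** (The Worst Case for Identical Agents). *Let $d\ge1$ and $\mathbb P\{M\ge dw\}>0$.*

*(i) Suppose that either*

- *(a) $k-1\le e^{(k-2)w}$ for all integers $k\ge d$, or*
- *(b) $\theta\lambda$ has a density that is nondecreasing on $(-\infty,0)$.*

*Then, in every ergodic network with minimum degree at least $d$, every nonempty set $\mathcal S$ of agents satisfies*

$$\pi\{a_i=\theta\ \ \forall i\in\mathcal S\}\ \ge\ \frac{1-q(d)}{q(d)}\,\pi\{a_i=-\theta\ \ \forall i\in\mathcal S\}.$$

*In particular, every agent has long-run error at most $q(d)$.*

*(ii) Suppose that $M$ is bounded, or that $\mathbb P\{\theta\lambda\ge w\}<1/2$. Then, for every $\varepsilon>0$, some strongly connected ergodic network with minimum degree $d$ has an agent whose long-run error exceeds $q(d)-\varepsilon$.*

Condition (a) holds for every $d$ if $p\ge2/3$, because $k-1\le2^{k-2}$. Hence *for every symmetric finite signal structure with $p\ge2/3$, the worst long-run error is exactly $q(d)$ at every feasible $d$.* For smaller $p$, condition (a) holds once $d\ge3$ and $(d-2)w\ge\log(d-1)$.

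**Proof outline:** Part (i) refines the comparison used for Theorem 2. For part (ii), we construct a network that isolates the action of one agent and broadcasts it back to her, although everybody has at least $d$ neighbors. That agent then changes her mind essentially only when her signal overturns unanimity. See Appendix D. □

**Corollary 1** (No Overconfidence at Unanimity). *Under (a) or (b), consider an ergodic network in which every degree is $d$. In the stationary regime, the true log-likelihood ratio of a unanimous neighborhood, in favor of the state that it chooses, is at least the value $dw$ assigned by a BWR agent.*

*Proof.* Take $\mathcal S=\mathcal N(i)$ in Theorem 3(i), and use (4) and the symmetry between the two states. □

**Example 1** (Rare Strong Signals). *Suppose that a signal has accuracy $0.7$ with probability $0.99$ and accuracy $0.999$ otherwise, and that its recipient knows which. Then $p\approx0.703$ and $\log(7/3)<w<8w<\log999$. Every network with degrees between one and eight is ergodic, and each of its agents has long-run error at most $q(1)=0.001$.*

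**Example 2** (Gaussian Signals). *For signals with law $N(c\theta,1)$, $c>0$, we have $\theta\lambda\sim N(2c^2,4c^2)$. Every network is ergodic and (b) holds, so the bound $q(d)$ applies for all $c$ and $d$. By part (ii), it is exact whenever $2c^2<w$. This includes all sufficiently small $c$, since $w\sim c\sqrt{8/\pi}$ as $c\to0$.*

*B. Lock-In and Asymmetry*

Without ergodicity, large degrees do not improve on Theorem 1.

**Proposition 1** (Ergodicity Is Needed). *Let $M$ be bounded. For all $d$ and $\varepsilon>0$, some strongly connected network with minimum degree at least $d$ has an agent who is wrong with probability at least $1-p-\varepsilon$ at infinitely many epochs.*

Next consider identical agents with a finite signal space, not necessarily symmetric. Put

$$u=\log\frac{\mathbb P_{+1}\{\lambda\ge0\}}{\mathbb P_{-1}\{\lambda\ge0\}},\qquad 
v=\log\frac{\mathbb P_{-1}\{\lambda<0\}}{\mathbb P_{+1}\{\lambda<0\}},$$

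where the subscript is the state. Both numbers are positive. By [1, Appendix A], a BWR agent who sees $n_+$ positive and $n_-$ negative actions plays the sign of $un_+-vn_-+\lambda$.

**Proposition 2** (Symmetry Is Needed). *Suppose that $u\ne v$, $\max\lambda>dv$ and $\min\lambda<-du$. For every $\varepsilon>0$, some strongly connected ergodic network with minimum degree $d$ has an agent whose long-run error, in one of the two states, exceeds $1-\varepsilon$.*

Both propositions are proved in Appendix E.

## V. CONCLUSIONS

With symmetric signals and no lock-in, the weight that BWR agents give to consensus acts as a filter. Weak signals matter only when a neighborhood is divided, and there they do no more harm than imitation. The worst long-run error is therefore governed by strong signals. It is given by the Curie–Weiss equation for heterogeneous agents, and by the error rate of overturning signals for a broad class of identical agents.

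These results do not bound the time needed to approach stationarity, which can be very long when overturning signals are rare. Our extremal networks are directed, and we have not determined the worst case among undirected networks. The exact worst case for identical agents outside the hypotheses of Theorem 3 also remains open.

## APPENDIX A
## PROOF OF THEOREM 1: NO WORSE THAN ONE SIGNAL

Whenever signals are symmetric, we take $\theta=+1$ without loss of generality. "Increasing" means coordinatewise nondecreasing.

Number the signals received up to time $t$ as $1,\dots,N$. For fixed strengths $\bar M=(M_1,\dots,M_N)$, equation (2) gives $a_{i,t}=f(\sigma_1,\dots,\sigma_N)$, where $f$ is an increasing odd Boolean function depending on $\bar M$. Write its multilinear extension as $f(x)=\sum_{T\subseteq[N]}\hat f(T)\prod_{k\in T}x_k$, and put

$$\beta_k(\bar M)=\sum_{T:\,\max T=k}\hat f(T)^2.$$

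Since $f$ is odd, $\hat f(\emptyset)=0$, and Parseval's identity gives $\sum_k\beta_k=1$. Let $z$ be uniform on $\{\pm1\}^N$.

*Step 1: $\beta_k$ is nondecreasing in $M_k$.* The function $\Psi_m(h,+1)$ is nondecreasing in $m$, and $\Psi_m(h,-1)$ is nonincreasing in $m$. All later updates are increasing in earlier actions. Hence

$$\Delta_kf=\tfrac12\big(f|_{z_k=1}-f|_{z_k=-1}\big)$$

is nonnegative and pointwise nondecreasing in $M_k$. The claim follows from the identity

$$\beta_k=\mathbb E\big\{\mathbb E\{\Delta_kf(z)\mid z_1,\dots,z_{k-1}\}^2\big\}.$$

*Step 2: $f(x)\ge\sum_k\beta_kx_k$ on $[0,1]^N$.* Both sides are affine in each coordinate, so it suffices to consider the indicator vector $x$ of a set $S$. By oddness,

$$f(x)=\tfrac12\,\mathbb E\{f(\mathbf 1_S,z_{S^c})-f(-\mathbf 1_S,z_{S^c})\}.$$

By monotonicity, this is the probability that $f(\cdot,z_{S^c})$ is not constant. A $\pm1$ variable has variance at most one, so

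$$f(x)\ge\mathbb E\operatorname{Var}(f(z)\mid z_{S^c})=\sum_{T\cap S\ne\emptyset}\hat f(T)^2\ge\sum_{k\in S}\beta_k.$$

*Step 3.* Given $\bar M$, the signs are independent with means $\tanh(M_k/2)$. Two nondecreasing functions of $M_k$ are nonnegatively correlated. Applying this with the other strengths fixed gives

$$\mathbb E a_{i,t}\ge\sum_k\mathbb E\{\beta_k\tanh(M_k/2)\}\ge\sum_k\mathbb E\beta_k\;\mathbb E\tanh(M_k/2)\ge\min_j(2p_j-1).$$

This is the first assertion. The second follows from Fatou's lemma. □

## APPENDIX B
## A COMPARISON PRINCIPLE ON THE BOOLEAN CUBE

Fix $R\in[1,\infty)$. An *$R$-bit* is a $\pm1$ variable that equals $+1$ with probability $r=R/(1+R)$.

**Lemma 1** (Unanimity of Odd Increasing Functions). *Let $f_1,\dots,f_k$, $k\ge1$, be increasing odd Boolean functions of finitely many independent $R$-bits. Then*

$$\mathbb P\{f_1=\dots=f_k=1\}\ge R\,\mathbb P\{f_1=\dots=f_k=-1\}.$$

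*Proof.* Let $\mu_s$ be the product measure under which each bit is $+1$ with probability $s$. For an increasing event $A$ and $\gamma\ge1$,

$$\mu_{s^\gamma}(A)\le\mu_s(A)^\gamma.\tag{5}$$

This is [11, Theorem 2.38]. It follows by induction on the number of bits from the inequality $s^\gamma y^\gamma+(1-s^\gamma)z^\gamma\le(sy+(1-s)z)^\gamma$ for $y\ge z\ge0$. The latter is an equality at $y=z$, and its right side has the larger derivative in $y$.

Take $A=\{f_1=\dots=f_k=1\}$. This event is increasing and contains $\mathbf 1$. By oddness, $\mu_{1/2}(A)=2^{-\alpha}$ for some $\alpha\ge1$. Applying (5) with $(s,s^\gamma)=(r,1/2)$ and with $(s,s^\gamma)=(1/2,1-r)$ gives

$$\mu_r(A)\ge r^\alpha,\qquad\mu_{1-r}(A)\le(1-r)^\alpha.$$

By oddness again, $\mu_{1-r}(A)=\mathbb P\{f_1=\dots=f_k=-1\}$. Since $R^\alpha\ge R$, the claim follows. □

An *$R$-rule* is a convex combination of functions on $\{\pm1\}^n$ of the form $a\mapsto\mathbb P\{f(a,\xi)=1\}$, where $\xi$ is an $R$-bit and $f:\{\pm1\}^{n+1}\to\{\pm1\}$ is increasing and odd. There are finitely many such $f$, so arbitrary mixtures of $R$-rules are $R$-rules. Let

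$$g_i(a)=\mathbb P\{a_{i,t+1}=1\mid a_t=a\}.$$

**Lemma 2** (Comparison). *Suppose that the network is ergodic and that each $g_i$ is pointwise at least some $R$-rule $\tilde g_i$. Then $\pi\{a_{\mathcal S}=\mathbf 1\}\ge R\,\pi\{a_{\mathcal S}=-\mathbf 1\}$ for every nonempty $\mathcal S$.*

*Proof.* Let $(b_t)$ be the chain that starts from independent $R$-bits and updates its coordinates independently with probabilities $\tilde g_i(b_t)$. Start $(a_t)$ from $\mathbf 1$, and drive both chains with the same independent uniform variables. Every $R$-rule is increasing, so $a_t\ge b_t$ implies

$$g_i(a_t)\ge\tilde g_i(a_t)\ge\tilde g_i(b_t).$$

By induction, $a_t\ge b_t$ for all $t$.

The law of $(b_t)$ can also be generated by $b_{i,t+1}=f_{i,t}(b_t,\xi_{i,t})$, with independent random increasing odd functions $f_{i,t}$ and independent $R$-bits $\xi_{i,t}$. Conditional on these functions, each $b_{i,t}$ is an increasing odd function of finitely many independent $R$-bits. Lemma 1 therefore gives

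$$\mathbb P\{a_{\mathcal S,t}=\mathbf 1\}\ge\mathbb P\{b_{\mathcal S,t}=\mathbf 1\}\ge R\,\mathbb P\{b_{\mathcal S,t}=-\mathbf 1\}\ge R\,\mathbb P\{a_{\mathcal S,t}=-\mathbf 1\}.$$

The time averages of the laws of $a_t$ converge to $\pi$, which proves the lemma. □

We use the following notation to apply Lemma 2. Let $g_i^m(a)$ be the probability that agent $i$ plays $+1$, given the previous profile $a$ and a signal of strength $m$. Thus $g_i=\mathbb E\,g_i^{M_{i,t}}$. Choose $J\in\mathcal N(i)$ with probabilities $w_j/D_i$, and put

$$\tilde g_i^m(a)=\mathbb P\{\Psi_m(h_i(a),a_J)=1\}.$$

For each $j$, the map $a\mapsto\Psi_m(h_i(a),a_j)$ is increasing and odd. Hence $\tilde g_i^m$ is an $R$-rule for every $R$. By (1),

$$g_i^m(a)-\tilde g_i^m(a)=\frac12\left(\tanh\frac m2-\frac{h_i(a)}{D_i}\right)\mathbb 1\{|h_i(a)|\le m\}.\tag{6}$$

## APPENDIX C
## PROOF OF THEOREM 2: THE EXACT WORST CASE

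*Part (i).* Put $m^*=Dx^*$ and $R=e^{m^*}$.

If $m\ge m^*$, a signal of strength $m$ is at least as accurate as an $R$-bit $\xi$. Hence $g_i^m$ dominates the $R$-rule $a\mapsto\mathbb P\{\Psi_m(h_i(a),\xi)=1\}$.

If $m<m^*$, then concavity and the identity $\tanh(m^*/2)=m^*/D$ give $\tanh(m/2)\ge m/D$. Also, $m/D\ge h_i(a)/D_i$ whenever $|h_i(a)|\le m$. By (6), $g_i^m\ge\tilde g_i^m$.

Averaging over $m$ shows that $g_i$ dominates an $R$-rule, and Lemma 2 applies.

*Part (ii).* Fix $\eta>0$ and integers $L\ge2$ and $K>D/\eta$. Define

$$x_0=1,\qquad m_k=Dx_{k-1}+2\eta,\qquad x_k=\tanh(m_k/2),\qquad 1\le k\le L.$$

The network has $L$ layers arranged in a circle, with layer $0$ identified with layer $L$. Layer $k$ contains $K$ *experts*, each paired with her own *follower*. Experts have binary signals of constant strength $m_k$, and followers have binary signals of constant strength $D/K$. For such signals, the BWR weight equals the strength.

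Every agent of layer $k$ observes all followers of layer $k-1$, and each follower also observes her expert. The network is strongly connected. Experts have $D_i=D$, and followers have $D_i=D+m_k$.

Let $H_{k,t}$ be $D/K$ times the sum of the actions of the followers in layer $k$, and define

$$E_{k,t}=\{|H_{k-1,t}|\le m_k-\eta\}.$$

On $E_{k,t}$, each expert of layer $k$ follows her signal at time $t+1$. On the same event, each follower of layer $k$ copies at time $t+1$ the time-$t$ action of her expert. Indeed, her weighted sum has the sign of that action and has magnitude at least $\eta>D/K$.

The event $E_{1,t}$ always holds. Thus $2L$ consecutive epochs of positive signals make the layers positive one after another, from any initial profile. The network is therefore ergodic.

Run the chain in stationarity, and let $e_k=\mathbb P\{E_{k,t}^c\}$. On $E_{k,t-2}\cap E_{k,t-1}$,

$$H_{k,t}=\frac DK\sum_{j\text{ expert in layer }k}\sigma_{j,t-1}.$$

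The right side, taken unconditionally, has mean $Dx_k$ and variance at most $D^2/K$. It is within $\eta$ of its mean except with probability at most $\kappa=D^2/(K\eta^2)$. Since $Dx_k+\eta=m_{k+1}-\eta$, we get $e_{k+1}\le2e_k+\kappa$ for $k<L$. As $e_1=0$, it follows that $e_k\le2^L\kappa$.

Outside an event of probability at most $2e_k$, the action of an agent in layer $k$ equals a specified signal sign with mean $x_k$. The average long-run error is therefore at least

$$\frac1L\sum_{k=1}^L\frac{1-x_k}{2}-2^{L+1}\kappa.$$

Let $K\to\infty$, and then $\eta\to0$. The numbers $x_k$ tend to the iterates of $x\mapsto\tanh(Dx/2)$ started at $1$, which decrease to $x^*$. Letting $L\to\infty$ completes the proof. □

## APPENDIX D
## PROOF OF THEOREM 3: IDENTICAL AGENTS

*Part (i).* Put $R=(1-q(d))/q(d)$, and fix an agent $i$ of degree $k\ge d$, so that $D_i=kw$. When $M\ge D_i$, she follows her signal whatever she observes. If this event has positive probability, then (1) gives

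$$\mathbb P\{\sigma=1\mid M\ge D_i\}\ge\mathbb P\{\sigma=1\mid M\ge dw\}=\frac R{1+R}.$$

This part of $g_i$ thus dominates the $R$-rule given by $f(a,\xi)=\xi$. Let $c=\mathbb P\{M<D_i\}$. By Lemma 2, it remains to show that $\mathbb E\{g_i^M;\,M<D_i\}$ dominates $c$ times an $R$-rule.

*Under (a).* Let $m<D_i$, and let $h=h_i(a)$ satisfy $|h|\le m$. If $h\le0$, then (6) is nonnegative. Otherwise $0<h\le(k-2)w$, because the neighbors are not unanimous. Condition (a) is equivalent to

$$\tanh\frac{(k-2)w}2\ge\frac{k-2}k.$$

Concavity now gives $\tanh(m/2)\ge\tanh(h/2)\ge h/(kw)$. Thus $g_i^m\ge\tilde g_i^m$ for all $m<D_i$, as required.

*Under (b).* Here $\mathbb E\{g_i^M(a);\,M<D_i\}=\mathbb P\{-h<\lambda<D_i\}$, where $h=h_i(a)$. For $0\le y<D_i$, put

$$Q(y)=\mathbb P\{-D_i<\lambda<-y\},\qquad \tau(y)=\frac{2D_i}{D_i-y}\,Q(y).$$

The function $\tau$ is $2D_i$ times the average of the density over $(-D_i,-y)$, so it is continuous and nonincreasing. By (1), $\tau(0)=2Q(0)\le c$. There is consequently a measure $\nu$ on $[0,D_i]$ with total mass $c$ such that $\nu([y,D_i])=\tau(y)$ for $0<y<D_i$.

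The function $I(a)=\int\tilde g_i^m(a)\,\nu(dm)$ is $c$ times an $R$-rule. We compare it with $\mathbb P\{-h<\lambda<D_i\}$, using (1) for the inequalities:

- If $h=y\in(0,D_i)$, then $I=c-Q(y)=\mathbb P\{-y<\lambda<D_i\}$.
- If $h=-y\in(-D_i,0)$, then $I=Q(y)\le\mathbb P\{y<\lambda<D_i\}$.
- If $h=0$, then $I=c/2\le\mathbb P\{0<\lambda<D_i\}$.
- If $h=D_i$, both quantities equal $c$. If $h=-D_i$, both vanish.

This proves (i). Part (ii) uses the following construction.

**Lemma 3** (Broadcasting One Action). *Suppose that $M$ is bounded or that $\mathbb P\{\lambda\ge w\}<1/2$. Given $d\ge1$, $\rho\in(0,1/2]$ and $\delta>0$, there is a strongly connected network of minimum degree $d$, with layers $0,\dots,T$ and an agent $o$ in layer $0$, such that:*

1. *Each layer $\ell\ge1$ observes only layer $\ell-1$. Layer $T$ consists of $d$ agents, and it is the neighborhood of every agent in layer $0$.*
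2. *If the actions of layer $0$ at time $t$ are i.i.d., with probability of $+1$ in $[\rho,1-\rho]$, then with probability at least $1-\delta$ all agents of layer $T$ play $a_{o,t}$ at time $t+T$.*

*Proof.* For $k\in\mathbb Z$, let $\Gamma(k)=\mathbb E\,\Psi_M(kw,\sigma)$. This is the mean action of an agent whose neighbors' actions sum to $k$. The function $\Gamma$ is nondecreasing, tends to $\pm1$ at $\pm\infty$, and satisfies $\Gamma(0)>0$. Moreover, some integer $j$ satisfies

$$\Gamma(j)+\Gamma(-j-2)<0.\tag{7}$$

If $M$ is bounded, take the largest $j$ with $\mathbb P\{M\ge jw\}>0$. Then $\Gamma(j)<1$ and $\Gamma(-j-2)=-1$. In the other case take $j=-1$, since $\Gamma(-1)=2\mathbb P\{\lambda\ge w\}-1<0$.

Let $j_0$ be the least integer with $\Gamma(j_0)\ge0$, and put $K=2(d+|j+1|+|j_0|)$. Label the agents of layer $0$ by $0,\dots,N$, with $o=0$ and $N\ge2K$. Let $\mathcal Y$ be the set of their profiles $y$ in which each sign occurs at least $K$ times among $y_1,\dots,y_N$.

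*Step 1: two profiles.* Write $y(S)=\sum_{k\in S}y_k$. We claim that for any $y,y'\in\mathcal Y$ there is a finite list of sets $S_1,\dots,S_r\subseteq\{0,\dots,N\}$, each of size at least $d$, such that

$$y_0\sum_l\Gamma(y(S_l))>0,\qquad y_0'\sum_l\Gamma(y'(S_l))>0.\tag{8}$$

For an integer $s$ with $|s|\le K/2-d$, choose integers $k_1,k_2\in[d,K/2]$ with $k_1-k_2=s$. Form $S(s)$ from the index $0$, from $k_1$ positive indices at which $y$ equals $y_0$, and from $k_2$ further positive indices at which $y'$ equals $y_0'$. This is possible because $k_1+k_2\le K$. Then

$$y_0\,y(S(s))\ge1+s,\qquad y_0'\,y'(S(s))\ge1-s.$$

Up to exchanging $y$ and $y'$, there are three cases.

- If $y_0=y_0'=1$, use $S(0)$. Both sums in (8) are at least $\Gamma(1)>0$.
- If $y_0=y_0'=-1$, use $S(j+1)$ and $S(-j-1)$. Both sums are at most the negative number in (7).
- If $y_0=1$ and $y_0'=-1$, use $S(0)$ and $b$ copies of $S(j_0)$. The sum for $y$ is at least $\Gamma(1)+b\Gamma(j_0+1)>0$. The sum for $y'$ is at most $\Gamma(-1)+b\Gamma(j_0-1)$, which is negative for large $b$.

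*Step 2: all profiles.* A *module* is a family of layered acyclic networks built on layer $0$ and indexed by an integer $B\ge d$, whose last layer has $B$ agents with a common neighborhood. A module of depth $s$ *reads* a set $\mathcal Z\subseteq\mathcal Y$ if the following holds for every $y\in\mathcal Z$. Given that layer $0$ plays $y$ at time $t$, the probability that a given agent of the last layer plays $y_0$ at time $t+s$ tends to one as $B\to\infty$. By Markov's inequality, the average action of that layer then tends to $y_0$ in probability.

We show that every $\mathcal Z$ of cardinality $s\ge2$ is read by a module of depth $s$. The induction is that of [13], with each gate replaced by a bundle of agents as in [12].

For $s=2$, take the sets in (8). For each $l$, put $B$ agents with neighborhood $S_l$ in layer $1$. Let the $B$ agents of layer $2$ observe all of layer $1$. Given $y\in\mathcal Z$, the sum of the actions in layer $1$, divided by $B$, tends in probability to $\sum_l\Gamma(y(S_l))$. This limit is nonzero and has sign $y_0$. Since $M$ is finite, the module reads $\mathcal Z$.

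For $s\ge3$, delete each of three distinct elements of $\mathcal Z$ in turn. Take modules of depth $s-1$ that read the three resulting sets and share only layer $0$. Add $B$ agents who observe their three last layers. Every $y\in\mathcal Z$ belongs to at least two of the three sets. Whatever the third module does, $y_0$ times the observed sum is therefore at least $B/2$ with probability tending to one. This completes the induction.

*Step 3: closing the circle.* Choose $N$ so large that an i.i.d. profile with parameter in $[\rho,1-\rho]$ lies in $\mathcal Y$ with probability at least $1-\delta/2$. Take a module that reads $\mathcal Y$, and add a layer $T$ of $d$ agents who observe its last layer. Since $\mathcal Y$ is finite, we can choose $B$ so that, for every $y\in\mathcal Y$, all $d$ agents play $y_0$ with probability at least $1-\delta/2$.

Let layer $0$ observe layer $T$. Delete any agent of layer $0$ whom nobody observes. This does not affect the other agents, and it does not delete $o$. Every remaining agent has at least $d$ neighbors and is observed by an agent of the next layer. Since all of layer $0$ observes all of layer $T$, the network is strongly connected. □

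*Part (ii).* Put $\epsilon_\pm=\mathbb P\{M\ge dw,\ \sigma=\pm1\}$, so that $0<\epsilon_-\le\epsilon_+$ and $q(d)=\epsilon_-/(\epsilon_++\epsilon_-)$. Take the network of Lemma 3 with $\rho=\epsilon_-$. It is ergodic, because $T+1$ consecutive epochs of positive signals of strength at least $dw$ lead from any profile to $\mathbf 1$.

Given the preceding profile, the actions of layer $0$ are i.i.d., with probability of $+1$ in $[\epsilon_+,1-\epsilon_-]$. This probability equals $\epsilon_+$ when layer $T$ was unanimously negative, and $1-\epsilon_-$ when it was unanimously positive.

Let $e$ be the long-run error of $o$. In stationarity, layer $T$ unanimously plays $a_{o,t}$ at time $t+T$ with probability at least $1-\delta$. Computing the error of $o$ at time $t+T+1$ gives

$$\big|e-e(1-\epsilon_+)-(1-e)\epsilon_-\big|\le\delta.$$

Hence $|e-q(d)|\le\delta/(\epsilon_++\epsilon_-)$, and $\delta$ is arbitrary. □

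## APPENDIX E
## PROOFS OF PROPOSITIONS 1 AND 2: LOCK-IN AND ASYMMETRY

*Proposition 1.* Increase $d$ until $M<dw$ almost surely, and apply Lemma 3 with $\rho=1-p$ and $\delta=\varepsilon$. The initial actions are i.i.d. with parameter $p$. Hence layer $T$ is unanimously wrong at time $T$ with probability at least $1-p-\varepsilon$. No signal can overturn a unanimous neighborhood, so this error travels around the layers forever. On that event, agent $o$ is wrong at every positive multiple of $T+1$. □

*Proposition 2.* Suppose that $u>v$; the other case follows by exchanging the signs. Choose $K\ge d$ with $K(u-v)>\max|\lambda|$. Place a group of $K$ agents at each vertex of a complete binary tree of depth $L\ge1$. Agents at an internal vertex observe both child groups. Each agent at a leaf observes $d$ agents at the root, chosen so that every root agent is observed. The network is strongly connected and has minimum degree $d$.

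A leaf agent who receives a signal maximizing $\lambda$ plays $+1$, whatever she observes. This happens with probability at least some $c>0$ in either state. If a group unanimously plays $+1$, then its parent group does so at the next epoch, since $Ku-Kv+\lambda>0$. In particular, $L+1$ consecutive epochs of maximal signals lead to $\mathbf 1$, so the network is ergodic.

At any epoch, some leaf group receives only maximal signals with probability at least $1-(1-c^K)^{2^L}$. The root group then plays $+1$ after $L$ more epochs. As $L\to\infty$, the long-run error of a root agent in state $-1$ therefore tends to one. □
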